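# Positive-Unlabeled Classification under Unknown Class-Prior Shift: Optimal Excess Risk Bounds Based on Density Ratio Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier learned from positive and unlabeled (PU) data is often deployed where the proportion of positives has changed. Nakajima and Sugiyama showed that thresholding a density ratio model with Bregman divergence $\varepsilon$ gives excess risk $O(\sqrt\varepsilon)$ under such a shift. However, their threshold requires both class-priors, and their bound for estimated priors has no explicit rate. We determine the optimal excess risk when neither prior is known. We propose a threshold with no tuning parameter, bound its excess risk for every model, and prove a lower bound for all methods. The bounds match up to constants unless the validation sample is small, and a second threshold is optimal in that case. Under margin exponent $\alpha$ and irreducibility exponent $\beta$, the optimal order is $\varepsilon^{(1+\alpha)/(2+\max(\alpha,\beta))}$. If the positive class has an anchor set, the excess risk averaged over the test prior is linear in $\varepsilon$, with no margin assumption.

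## 1 Introduction

In positive-unlabeled (PU) classification, a binary classifier has to be learned without negative examples (Elkan and Noto, 2008). Standard risk estimators (du Plessis et al., 2014; Kiryo et al., 2017) take the class-prior as an input. If the prior changes at test time, the task becomes cost-sensitive and a second prior is needed (Charoenphakdee and Sugiyama, 2019).

Nakajima and Sugiyama (2023), hereafter NS, removed both priors from training by fitting the ratio of the positive density to the unlabeled density. Their main result (Theorem 2 there) bounds the test excess risk by $O(\sqrt\varepsilon)$, where $\varepsilon$ is the Bregman divergence of the model. The threshold in that result uses the true priors. For estimated priors, their Theorems 3–5 add a term involving an implicit function of the excess AUC risk.

Several parts of this problem have been studied separately. For a known threshold, tight and fast comparison inequalities are available (Audibert and Tsybakov, 2007; Reid and Williamson, 2009). Under Hölder smoothness, minimax rates were obtained for unknown label noise by Reeve and Kabán (2019), and for label shift with fully labeled training data by Maity et al. (2022). Garg et al. (2021) bounded the error of a prior estimator in terms of the purity and mass of a level set of the learned score. Mielniczuk et al. (2026) analyzed an estimator of the test prior, assuming the training prior known. De Juan et al. (2026) gave finite-sample guarantees for label-noise rates through selective classification, which avoids pointwise estimation of the posterior.

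However, to our knowledge, it has remained unknown how small an excess risk can be guaranteed from the Bregman divergence when the priors are not given. The difficulty is that the training prior is determined by the *supremum* of the density ratio, while the divergence controls only an *average* error.

**Table 1.** Dependence of the excess risk bound on $\varepsilon$ when both priors are unknown, omitting sampling terms. Each order in the last column is minimax optimal.

| Setting | NS | This paper |
|---|---|---|
| Margin exponent $\alpha$, irreducibility exponent $\beta$ | no explicit rate | $\varepsilon^{(1+\alpha)/(2+\max(\alpha,\beta))}$ |
| $\alpha=\beta=1$ | at best $\varepsilon^{1/6}$ (Section 4.4) | $\varepsilon^{2/3}$ |
| Anchor set, average over the test prior | at best $\varepsilon^{1/2}$ | $\varepsilon$ |

Table 1 summarizes the improvement. This paper contributes: (i) a prior estimator whose error is controlled by the Bregman divergence, with no logarithmic factor in the sample size; (ii) an excess risk bound that needs neither the priors nor global strong convexity; and (iii) matching lower bounds for general margin and irreducibility behavior and for every generator.

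## 2 Preliminaries

This section fixes the notation and recalls the result to be improved.

### 2.1 Problem formulation

Let $P_+$ and $P_-$ be the class-conditional distributions on $\mathbb R^d$. The training and test marginals are
$$P=\pi P_++(1-\pi)P_-,\qquad P'=\pi'P_++(1-\pi')P_-.$$
Expectations under $P_+,P,P'$ are written $\mathbb E_{\rm P},\mathbb E_{\rm U},\mathbb E_{\rm U'}$, a hat denotes a sample average, and $\|\cdot\|$ is the $L^2(P)$ norm. The density ratio is $r^*=dP_+/dP$, and the training posterior is $\eta=\pi r^*$.

We are given a measurable model $r:\mathbb R^d\to[0,\infty)$, trained on separate data and treated as fixed. We also have independent validation samples of sizes $n_{\rm P}$ and $n_{\rm U}$ from $P_+$ and $P$, and a test sample of size $m$ from $P'$. For $\delta\in(0,1)$, put
$$n=\min(n_{\rm P},n_{\rm U}),\qquad N=n_{\rm P}+n_{\rm U}+m,\qquad \ell=\log(5/\delta).$$

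Let $c$ be the known false-positive cost. Throughout, $b>0$ is such that
$$\pi,\pi',c\in[b,1-b],\qquad \|\eta-\pi\|^2\ge b. \tag{1}$$
Such a $b$ exists whenever $\pi,\pi',c\in(0,1)$ and $P_+\ne P_-$.

### 2.2 Cost-sensitive classification

The test risk of $h:\mathbb R^d\to\{\pm1\}$ is $(1-c)\pi'P_+(h=-1)+c(1-\pi')P_-(h=+1)$. Let $\mathcal E(h)$ be its excess over the Bayes risk. Define
$$c_0(a,a')=\frac{ca(1-a')}{(1-c)(1-a)a'+ca(1-a')},\qquad \Gamma=\frac{(1-c)\pi'}{\pi}+\frac{c(1-\pi')}{1-\pi},$$
with $0/0=1/2$, and write $c_0=c_0(\pi,\pi')$. Note that $\Gamma\le1/b$. The costs of the two predictions, as densities with respect to $P$, differ by $\Gamma(\eta-c_0)$. Hence
$$\mathcal E(h)=\Gamma\,\mathbb E_{\rm U}\big[|\eta-c_0|\,1\{h\ne\operatorname{sign}(\eta-c_0)\}\big]. \tag{2}$$

Let $W:(0,\infty)\to[0,1]$ be any nondecreasing function with
$$P(0<|\eta-c_0|\le t)\le W(t)\quad\text{for all }t>0, \tag{3}$$
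and define
$$\Psi(\varepsilon)=\inf_{t>0}\{tW(t)+\varepsilon/t\}\le2\sqrt\varepsilon .$$

### 2.3 Class-prior estimation

The prior is identifiable when $P_-$ is irreducible with respect to $P_+$ (Blanchard et al., 2010), which is equivalent to $\operatorname{ess\,sup}\eta=1$. To quantify this, let $T:(0,\infty)\to[0,1]$ be any nondecreasing function with
$$P(\eta\ge1-t)\ge T(t)\quad\text{for all }t>0. \tag{4}$$
Irreducibility means that $T$ can be taken positive. An *anchor set*, that is, a set of positive mass on which $\eta=1$, allows $T$ to be a positive constant. Conditions (3) and (4) do not restrict the problem, since we may always define $W$ and $T$ by equality.

### 2.4 Density ratio estimation

Let the generator $f:[0,\infty)\to\mathbb R$ be convex, continuous, and differentiable on $(0,\infty)$. The Bregman divergence (Sugiyama et al., 2012) is
$$\mathrm{BR}_f(r^*\|r)=\mathbb E_{\rm U}[f(r^*)-f(r)-f'(r)(r^*-r)].$$
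Here $f'(0)$ is the right derivative, and the integrand is zero where $r=r^*$. We let $\varepsilon>0$ be any upper bound on this divergence.

For $f$ that is $\mu$-strongly convex on $[0,\infty)$, Theorem 2 of NS states, after simplifying its constant, that
$$\mathcal E(\operatorname{sign}(\pi r-c_0))\le\pi\Gamma\sqrt{(2/\mu)\,\mathrm{BR}_f(r^*\|r)}. \tag{5}$$
Our upper bounds assume $\mu$-strong convexity only on $[0,2/b]$, so they also cover the Kullback–Leibler and logistic generators.

The letters $K$ and $k$ denote large and small positive constants that may change between occurrences. Unless stated otherwise, $K$ depends only on $(b,\mu)$, and $k$ only on $f$.

## 3 Density ratio estimation for PU learning with unknown class-priors

We first bound the risk of an arbitrary threshold, then construct our threshold and prove that it is optimal. The proofs are collected in Appendix A.

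### 3.1 Excess risk bounds for a given threshold

For a candidate prior $a\in[0,1]$, let $\eta_a=\min(ar,1)$. The following is a version of the comparison argument of Audibert and Tsybakov (2007).

**Proposition 1.** *Let $a,\hat c\in[0,1]$, $h=\operatorname{sign}(\eta_a-\hat c)$, and $\Delta=|a-\pi|/b+|\hat c-c_0|$. Then, with $W(0)=0$,*
$$\mathcal E(h)\le\pi\Gamma\sqrt{(2/\mu)\,\mathrm{BR}_f(r^*\|r)}+\Gamma\Delta,\qquad \mathcal E(h)\le K\Psi(\varepsilon)+2\Gamma\Delta W(2\Delta).$$

Taking $\Delta=0$ recovers (5). The main task is to make $\Delta$ as small as possible without knowing the priors.

### 3.2 Estimating the class-priors

A candidate $a$ is too large if $ar^*>1$ on a set of positive mass. We test this where the model suggests it, weighting each point by the size of the suggested violation. Define
$$g_a=\tfrac14\min\{(ar-1)_+,1\},\qquad \widehat S(a)=\widehat{\mathbb E}_{\rm P}[\log(1+ag_a)]+\widehat{\mathbb E}_{\rm U}[\log(1-g_a)],$$
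$$\hat\pi=\max\{a\in[0,1]:\widehat S(a)\le\ell/n\}. \tag{6}$$
The maximum exists because $\widehat S$ is continuous and $\widehat S(0)=0$.

The form of the statistic follows the principle of testing by betting (Waudby-Smith and Ramdas, 2024). One-sided confidence bounds were used for related estimation problems by Blanchard et al. (2010) and Reeve and Kabán (2019). Unlike the estimators of NS and Garg et al. (2021), (6) uses the values of $r$ as well as its level sets.

**Theorem 1.** *With probability at least $1-4e^{-\ell}$, for all $t>0$ with $T(t)>0$,*
$$0\le\hat\pi-\pi\le t+K\sqrt{\frac{\varepsilon+\ell/n}{T(t)}}.$$

Nothing is assumed about the largest values of $r$, which may be arbitrarily wrong on a small set.

For the test prior we use the likelihood of Saerens et al. (2002), analyzed for fully labeled training data by Garg et al. (2020). Let
$$D(a',a,z)=a'(1-a)z+(1-a')a(1-z).$$
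Let $\hat\pi'(a)$ be the smallest maximizer over $a'\in[0,1]$ of $\prod_{i=1}^mD(a',a,\eta_a(X_i'))$, where the $X'_i$ are the test points.

**Proposition 2.** *Let $\ell'\ge1$ and $\gamma\ge\max(\sqrt\varepsilon,\sqrt{\ell'/m})$. With probability at least $1-e^{-\ell'}$ over the test sample, every $a\in[0,1]$ with $|a-\pi|\le\gamma$ satisfies*
$$|\hat\pi'(a)-\pi'|+|c_0(a,\hat\pi'(a))-c_0|\le K\gamma.$$

### 3.3 Excess risk bound with unknown class-priors

**Algorithm 1.**

1. Compute $\hat\pi$ by (6). Keep $r$ and $\hat\pi$, and discard the training and validation data.
2. When the test sample arrives, compute $\hat c_0=c_0(\hat\pi,\hat\pi'(\hat\pi))$.
3. Return $\hat h=\operatorname{sign}(\eta_{\hat\pi}-\hat c_0)$.

Both optimizations are one-dimensional. The algorithm uses none of $\varepsilon,W,T,b,\mu$. The following is our main result.

**Theorem 2.** *Let $\rho>0$ satisfy $\rho^2T(\rho)\ge\varepsilon+\ell/n$ and $\rho^2\ge\ell/m$. Then, with probability at least $1-\delta$,*
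$$\mathcal E(\hat h)\le K\big\{\Psi(\varepsilon)+\rho\,W(K\rho)\big\}.$$

The first term is the cost of the model, and the second is the cost of not knowing the priors. For explicit rates, consider
$$W(t)=\min\{1,(t/t_0)^\alpha\},\qquad T(t)=\tau\min(t,1)^\beta, \tag{7}$$
where $\alpha,\beta\ge0$ and $t_0,\tau\in(0,1/8]$. The case $\alpha=0$ imposes no margin condition, and $\beta=0$ means an anchor set. In statements that use (7), constants may also depend on $\alpha,\beta,t_0,\tau,\delta$.

**Corollary 1.** *Under (7) and for $\varepsilon\le1$, with probability at least $1-\delta$,*
$$\mathcal E(\hat h)\le K\Big(\varepsilon^{\frac{1+\alpha}{2+\max(\alpha,\beta)}}+n^{-\frac{1+\alpha}{2+\beta}}+m^{-\frac{1+\alpha}{2}}\Big).$$

The distribution function of $\eta$ is differentiable almost everywhere. Therefore the margin condition with $\alpha=1$ holds automatically, with some $t_0$, for almost every test prior.

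### 3.4 Lower bounds

Call a problem $(P_+,P_-,\pi,\pi')$ together with a model $r$ *admissible* if (1), (3) and (4) hold and $\mathrm{BR}_f(r^*\|r)\le\varepsilon$. A *method* is any, possibly randomized, map from $r$ and the three samples to a classifier. It may depend on $\varepsilon,W,T,b,f$, and it need not threshold $r$. This formulation follows the structure-agnostic framework of Balakrishnan et al. (2023); see also Gu et al. (2026).

For lower bounds we use the normalization
$$c=\tfrac12,\quad b\le\tfrac1{50},\quad\delta\le\tfrac1{10},\quad\varepsilon\le\tfrac1{64},\quad W(\tfrac18)=1,\quad T\le\tfrac18. \tag{8}$$
It leaves the rates at which $W$ and $T$ vanish at zero arbitrary.

**Theorem 3.** *Assume (8), and let $f$ be any generator, strongly convex or not. Let $\rho\in(0,1]$ satisfy at least one of*
$$\rho^2T(\rho)\le\varepsilon,\qquad T(\rho)\le\frac{\ell}{32N},\qquad\rho^2\le\frac{\ell}{m}.$$
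*Then, for every method, there is an admissible pair on which its output $h$ satisfies*
$$\mathcal E(h)\ge k\big\{\Psi(\varepsilon)+\rho\,W(k\rho)\big\}$$
*with probability greater than $\delta$. The bound $k\Psi(\varepsilon)$ holds even if both priors are given.*

To compare Theorems 2 and 3, suppose $n\ge\ell/\varepsilon$. Let $\rho_0$ be the infimum of the $t$ with $t^2T(t)\ge\varepsilon$ and $t^2\ge\ell/m$, truncated at $1$. Theorem 3 applies with $\rho_0/2$. Theorem 2 applies with $2\rho_0$ if $\rho_0<1$, and its conclusion is trivial otherwise. Thus Algorithm 1 is optimal simultaneously for all such $W$, $T$ and $\varepsilon$, up to a constant factor and a constant inside $W$.

Under (7), unknown priors leave the optimal exponent of $\varepsilon$ unchanged exactly when $\beta\le\alpha$. Reeve and Kabán (2019) found a transition of this kind for Hölder classes.

## 4 Discussions

We now examine the choice of generator, small validation samples, and typical test priors, and then compare convergence rates.

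### 4.1 The role of the generator

NS recommended the quadratic generator because it minimizes the right-hand side of (5). Our results show that this choice affects only the constants in the passage from divergence to excess risk. Every locally strongly convex generator gives the order in Theorem 2, and by Theorem 3 no generator gives a better one.

### 4.2 Small validation samples

If $T$ is known, the term $\ell/n$ can be removed. Given $\rho$, pool all $N$ points, and let $\widehat M$ be the $\lceil bT(\rho)N/4\rceil$-th largest value of $r$ on them. Let $\tilde h$ be the output of Algorithm 1 with $\hat\pi$ replaced by $\tilde\pi=1/\max(\widehat M,1)$. Replacing a maximum by a quantile was used as a practical device by Patrini et al. (2017).

**Theorem 4.** *Suppose $\rho^2T(\rho)\ge\varepsilon$, $T(\rho)\ge24\ell/(bN)$, and $\rho^2\ge\ell/m$. Then $\mathcal E(\tilde h)\le K\{\Psi(\varepsilon)+\rho W(K\rho)\}$ with probability at least $1-\delta$. This holds even if $n_{\rm P}=n_{\rm U}=0$.*

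Up to the constant in the second condition, these conditions are complementary to those of Theorem 3. Let $\mathfrak M$ be the infimum of the excess risks that a method can guarantee with probability $1-\delta$ on all admissible pairs. Define
$$\rho_\kappa=\min\Big(1,\ \inf\big\{t>0:\ t^2T(t)\ge\varepsilon,\ T(t)\ge\kappa\ell/N,\ t^2\ge\ell/m\big\}\Big).$$

**Corollary 2.** *Under (8), for all sample sizes,*
$$k\{\Psi(\varepsilon)+\rho_{1/32}W(k\rho_{1/32})\}\le\mathfrak M\le K\{\Psi(\varepsilon)+\rho_{24/b}W(K\rho_{24/b})\}.$$
*If (7) also holds, then*
$$\mathfrak M\asymp\varepsilon^{\frac{1+\alpha}{2+\max(\alpha,\beta)}}+N^{-\frac{1+\alpha}\beta}+m^{-\frac{1+\alpha}2},$$
*where the middle term is absent for $\beta=0$.*

A method that knows neither $T$ nor $\varepsilon$ cannot always attain this rate.

**Proposition 3.** *Let $f(t)=t^2/2$, $c=1/2$, $\delta\le1/10$, and $\ell/n_{\rm P}\le q\le1/8$. There are a model $r$ and two problems satisfying (1) with $b=1/50$ such that:*

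- *in the first, $P(\eta=1)=q$ and $\mathrm{BR}_f(r^*\|r)=0$;*
- *in the second, $P(\eta=1)\ge1/4$ and $\mathrm{BR}_f(r^*\|r)\le\ell/n_{\rm P}$;*
- *for any $n_{\rm U}$ and $m$, every method has excess risk at least $k\sqrt{\ell/(n_{\rm P}q)}$ on one of them, with probability greater than $\delta$.*

As $n_{\rm U},m\to\infty$, Theorem 4 gives a vanishing bound for the first problem and $K\sqrt{\ell/n_{\rm P}}$ for the second. For small $q$, a method that attains the latter must therefore incur order $\sqrt{\ell/(n_{\rm P}q)}$ on the first. This is exactly the contribution of $\ell/n$ in Theorem 2 with $W\equiv1$.

### 4.3 Excess risk bound for a typical test prior

A model trained without priors is meant to serve many test priors, and it cannot be worst-case for all of them. For known thresholds this follows from the integral representation of proper losses (Schervish, 1989). The next theorem extends the observation to unknown priors and gives the optimal order. Write
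$$\overline{\mathcal E}=\int_b^{1-b}\mathbb E_{\rm test}[\mathcal E(h)]\,d\pi',$$
where, for each $\pi'$, the classifier $h$ is computed from a test sample with that prior.

**Theorem 5.** *If $\rho^2T(\rho)\ge\varepsilon+\ell/n$, then with probability at least $1-\delta$ over the validation data, Algorithm 1 satisfies*
$$\overline{\mathcal E}\le K(\rho^2+1/m).$$
*Conversely, assume (8) with $W\equiv1$, and let $\rho\le1$ satisfy $\rho^2T(\rho)\le\varepsilon$. Then every method has $\mathbb E\,\overline{\mathcal E}\ge k(\rho^2+1/m)$ for some admissible $(P_+,P_-,\pi,r)$.*

With an anchor set of mass $\tau$, the upper bound is $K\{(\varepsilon+\ell/n)/\tau+1/m\}$. On average, the square root in (5) disappears even though both priors are estimated.

### 4.4 Convergence rate comparison

Suppose $\eta$ is uniform on $[0,1]$, so that $\alpha=\beta=1$. NS bound the prior error by $\xi(x)$ plus a sampling term, where $x$ is the excess AUC risk, and they bound $x$ by $O(\sqrt\varepsilon)$.

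Consider a score that reverses the order of the points in $\{\eta>1-t\}$. Its excess AUC risk is $2t^3/3$. The mean of $\eta$ on each of its upper level sets $S$ is at most $1-t/2$, so $P(S)/P_+(S)\ge\pi+t/4$. Hence $\xi(x)$ is at least of order $x^{1/3}$, and their chain of bounds gives at best $\varepsilon^{1/6}$. Corollary 1 gives $\varepsilon^{2/3}$, which is smaller even than the known-prior bound (5).

NS also considered model classes with Rademacher complexity $O(n^{-1/2})$, and obtained the rate $n^{-1/4}$ plus the errors of the priors. For well-specified classes we can give the exact rate.

**Corollary 3.** *Assume (7). Let $\mathcal H\ni r^*$ be a countable class of functions into $[0,4]$ whose Rademacher complexities under $P$ and $P_+$ are at most $4/\sqrt\nu$ at every sample size $\nu$. Given $2n$ positive and $2n$ unlabeled points, choose $r\in\mathcal H$ to minimize $\frac12\widehat{\mathbb E}_{\rm U}[r^2]-\widehat{\mathbb E}_{\rm P}[r]$ within $n^{-1/2}$ on the first halves, and run Algorithm 1 on the second halves. With probability at least $1-\delta$,*
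$$\mathcal E(\hat h)\le K\Big(n^{-\frac{1+\alpha}{4+2\max(\alpha,\beta)}}+m^{-\frac{1+\alpha}2}\Big).$$
*If (8) holds with $\varepsilon=n^{-1/2}$, no learning algorithm that is given $\mathcal H$ and the data improves this order uniformly over such classes and problems.*

The lower bound also covers algorithms that never estimate a density ratio. With an anchor set, Theorem 5 gives the averaged rate $O(n^{-1/2}+m^{-1})$ in the same setting. This is the order in $n$ that NS derived for non-negative PU classification with a known prior.

## 5 Conclusions

We determined the excess risk that a density ratio model can guarantee under class-prior shift when neither prior is known, and gave thresholds that attain it. The study is theoretical, and the constants were not optimized. The lower bounds are worst-case statements, so additional structure such as smoothness may allow faster rates. Finding the sharp dependence on $b$, which matters when positives are rare, is left for future work.

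## Appendix A Proofs

### A.1 Proof of Proposition 1

Let $\bar r=\min(r,2/b)$. The map $v\mapsto f(u)-f(v)-f'(v)(u-v)$ is nondecreasing for $v\ge u$, and $r^*\le1/b$. Strong convexity on $[0,2/b]$ therefore gives
$$\|\bar r-r^*\|^2\le(2/\mu)\,\mathrm{BR}_f(r^*\|r)\le2\varepsilon/\mu. \tag{9}$$
For $a_1<a_2$ we have $(a_1/a_2)\eta_{a_2}\le\eta_{a_1}\le\eta_{a_2}\le1$. Also, truncation at $1$ is a contraction. Thus
$$|\eta_a-\eta_\pi|\le|a-\pi|/b,\qquad Z:=|\eta_\pi-\eta|\le\pi|\bar r-r^*|. \tag{10}$$

If $\eta_a-\hat c$ and $\eta-c_0$ have different signs, then $|\eta-c_0|\le Z+\Delta$. By (2),
$$\mathcal E(h)\le\Gamma\,\mathbb E_{\rm U}\big[|\eta-c_0|\,1\{|\eta-c_0|\le Z+\Delta\}\big]. \tag{11}$$
The right-hand side is at most $\Gamma(\|Z\|+\Delta)$, which gives the first claim.

For the second claim, fix $t>0$. Points with $|\eta-c_0|\le\max(t,2\Delta)$ contribute at most $tW(t)+2\Delta W(2\Delta)$ to the expectation. Every other contributing point has $t<|\eta-c_0|\le2Z$, so its integrand is at most $4Z^2/t$. Apply (9) and (10), and take the infimum over $t$. ∎

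### A.2 Proof of Theorem 1

**Lemma 1.** *Let $(\phi_a)$, indexed by a compact interval, be measurable functions into $[0,1]$ that are pointwise continuous and nondecreasing in $a$. Suppose $\mathbb E\phi_a^2\le V^2$ for all $a$. For an i.i.d. sample of size $\nu$ and $u\ge1$, with probability at least $1-e^{-u}$,*
$$\Xi:=\sup_a|\widehat{\mathbb E}\phi_a-\mathbb E\phi_a|\le K_0\big(V\sqrt{u/\nu}+u/\nu\big),$$
*where $K_0$ is universal.*

*Proof.* By continuity, the supremum may be taken over a countable set. For a VC-subgraph class with envelope $\Phi$, we have $\mathbb E\Xi\le C\sqrt{\mathbb E\Phi^2/\nu}$, where $C$ depends only on the VC index (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Our subgraphs are nested, so they shatter no two points, and the largest member of the family is an envelope. Hence $\mathbb E\Xi\le CV/\sqrt\nu$.

Bousquet's (2002) inequality applies to centered functions bounded by one with variance at most $V^2$. It gives
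$$\Xi\le\mathbb E\Xi+\sqrt{2u(V^2+2\mathbb E\Xi)/\nu}+u/(3\nu)$$
with probability at least $1-e^{-u}$. The claim follows from $2\sqrt{u\,\mathbb E\Xi/\nu}\le\mathbb E\Xi+u/\nu$. ∎

*Step 1: the true prior is accepted.* Since $n/n_{\rm P}\le1$ and $n/n_{\rm U}\le1$, independence and Jensen's inequality give
$$\mathbb E\,e^{n\widehat S(\pi)}\le(1+\mathbb E_{\rm U}[\eta g_\pi])^n(1-\mathbb E_{\rm U}[g_\pi])^n\le1.$$
By Markov's inequality, with probability at least $1-e^{-\ell}$ we have $\widehat S(\pi)\le\ell/n$, and hence $\hat\pi\ge\pi$.

*Step 2: the mean of the statistic.* Let $a\in[\pi,1]$, $g=g_a$ and $v=ar^*-1$. Since $2a/b\ge2$, replacing $r$ by $\bar r$ does not change $g$. Using $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, and $a^2\le a$, we obtain
$$\mathbb E\widehat S(a)\ge\mathbb E_{\rm U}[(1+v)(g-g^2)-g-g^2]=\mathbb E_{\rm U}[vg(1-g)-2g^2].$$
Where $g>0$, we have $v\ge4g-|\bar r-r^*|$. Since $g\le1/4$, it follows that $vg(1-g)\ge3g^2-g|\bar r-r^*|$. With $\sigma(a)=\|g_a\|$, the Cauchy–Schwarz inequality gives
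$$\mathbb E\widehat S(a)\ge\sigma(a)^2-\sigma(a)\|\bar r-r^*\|. \tag{12}$$

*Step 3: candidates with large $\sigma(a)$ are rejected.* Put $\sigma_0=2\|\bar r-r^*\|+L\sqrt{\ell/n}$, with $L>2$ to be chosen. The function $\sigma$ is continuous and nondecreasing. So, for each integer $j\ge0$, the set
$$I_j=\{a\in[\pi,1]:2^j\sigma_0\le\sigma(a)\le2^{j+1}\sigma_0\}$$
is a compact interval or empty. By (12), $\mathbb E\widehat S(a)\ge4^j\sigma_0^2/2$ on $I_j$.

The families $\log(1+ag_a)$ and $-\log(1-g_a)$ are nonnegative, nondecreasing in $a$, and bounded by $2g_a\le1$. Since $r^*\le1/b$, Lemma 1 applies to them on $I_j$, under $P_+$ and $P$ respectively, with $V=2^{j+2}\sigma_0/\sqrt b$. Take $u=4^j\ell$. With probability at least $1-2e^{-4^j\ell}$,
$$\sup_{a\in I_j}|\widehat S(a)-\mathbb E\widehat S(a)|\le2K_0\Big(\frac4{L\sqrt b}+\frac1{L^2}\Big)4^j\sigma_0^2\le\frac{4^j\sigma_0^2}4,$$
once $L=L(b)$ is large enough. Then $\widehat S(a)\ge\sigma_0^2/4>\ell/n$ on $I_j$.

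Since $4^j\ge1+3j$ and $\ell\ge1$, these failure probabilities sum to at most $3e^{-\ell}$. Together with Step 1, we have $\hat\pi\ge\pi$ and $\sigma(\hat\pi)<\sigma_0$ with probability at least $1-4e^{-\ell}$.

*Step 4: conclusion.* On that event,
$$\big\|\min\{(\hat\pi r^*-1)_+,1\}\big\|\le4\sigma_0+\|\bar r-r^*\|\le5\sigma_0.$$
Let $\omega=1-\pi/\hat\pi\in[0,1)$, and suppose $\omega>t$. On $\{\eta\ge1-t\}$,
$$\hat\pi r^*-1\ge\frac{1-t}{1-\omega}-1\ge\omega-t.$$
Therefore $(\omega-t)_+\sqrt{T(t)}\le5\sigma_0$ for every $t>0$. The theorem follows from $\hat\pi-\pi\le\omega$ and (9). ∎

### A.3 Proof of Proposition 2

Let $\psi(a',a,z)=\partial_{a'}\log D=(z-a)/D$. On the box $a,a'\in[b/2,1-b/2]$, $z\in[0,1]$, we have $b^2/4\le D\le1$. The denominator of $c_0(a,a')$ obeys the same bounds. Thus $\psi$ and $c_0(\cdot,\cdot)$ are bounded and Lipschitz on the box, with constants depending only on $b$.

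We have
$$\frac{dP'}{dP}=\frac{D(\pi',\pi,\eta)}{\pi(1-\pi)},\qquad D(\pi',\pi,\eta)=D(a',\pi,\eta)-(a'-\pi')(\eta-\pi).$$
Since $\mathbb E_{\rm U}\eta=\pi$, it follows that
$$\mathbb E_{\rm U'}\psi(a',\pi,\eta)=-\frac{a'-\pi'}{\pi(1-\pi)}\,\mathbb E_{\rm U}\Big[\frac{(\eta-\pi)^2}{D(a',\pi,\eta)}\Big]. \tag{13}$$

Let $L\ge1$ be a constant to be chosen. If $L\gamma>b/2$, the claim is trivial with $K=4L/b$. Otherwise $a$ and $a'_\pm=\pi'\pm L\gamma$ lie in the box. By (1), the value of (13) is at least $4bL\gamma$ at $a'_-$ and at most $-4bL\gamma$ at $a'_+$.

Apply Hoeffding's inequality to the two fixed bounded functions $\psi(a'_\pm,\pi,\eta_\pi)$. Then use the Lipschitz property, (10), and $\mathbb E_{\rm U'}Z\le\|Z\|/b$. With probability at least $1-e^{-\ell'}$, for all $|a-\pi|\le\gamma$,
$$\big|\widehat{\mathbb E}_{\rm U'}\psi(a'_\pm,a,\eta_a)-\mathbb E_{\rm U'}\psi(a'_\pm,\pi,\eta)\big|\le K_1\gamma,$$
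where $K_1=K_1(b,\mu)$ does not depend on $L$.

Choose $L>K_1/(4b)$. The concave log-likelihood then has positive derivative at $a'_-$ and negative derivative at $a'_+$. Hence $|\hat\pi'(a)-\pi'|\le L\gamma$, and the Lipschitz property of $c_0$ completes the proof. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

Theorem 1 with $t=\rho$ gives $|\hat\pi-\pi|\le\gamma:=(1+K)\rho$. Since $T\le1$, we have $\gamma\ge\max(\sqrt\varepsilon,\sqrt{\ell/m})$. Proposition 2 with $\ell'=\ell$ then gives $\Delta\le K\rho$. The total failure probability is at most $5e^{-\ell}=\delta$, and Proposition 1 proves the theorem.

Under (7), the two terms in $\Psi$ balance at $t\asymp\varepsilon^{1/(2+\alpha)}$, so $\Psi(\varepsilon)\asymp\varepsilon^{(1+\alpha)/(2+\alpha)}$. The corollary follows by taking $\rho=K\{(\varepsilon+\ell/n)^{1/(2+\beta)}+\sqrt{\ell/m}\}$. ∎

### A.5 Proof of Theorem 3

It suffices to prove the lower bounds for the two terms separately. We work on $[0,1]$; for general $d$, add independent uniform coordinates. The idea of moving the Bayes threshold by altering a regression function near its maximum appears in Reeve and Kabán (2019).

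**Base problem.** A marginal $P$ and a function $r^*\ge0$ with mean one and essential supremum $M^*>1$ define a problem through
$$\pi=1/M^*,\qquad dP_+=r^*dP,\qquad dP_-=\frac{1-\pi r^*}{1-\pi}\,dP.$$
Unless stated otherwise, $P$ is uniform and $\pi'=\pi$, so that $P'=P$ and $c_0=1/2$.

For $M\in[2,3]$, $y\in[1,2]$ and $w\in[0,1/8]$, take disjoint intervals $A$ and $B$ with
$$|A|=(1-wy)/M\in[1/4,1/2],\qquad |B|=w.$$
Then $r_0=M1_A+y1_B$ has mean one.

Every problem below has the following properties:

- $\pi\in[1/4,1/2]$, $\pi'\in[1/4,3/4]$ and $c_0\in[3/8,5/8]$;
- $\eta\ge7/8$ on $A$;
- $\eta=0$ outside $A\cup B$, a set of mass at least $3/8$.

Hence $\|\eta-\pi\|^2\ge3/128$, and (1) holds. Points outside $B$ have $|\eta-c_0|\ge1/4$. Since $W(1/8)=1$, condition (3) holds whenever, for some $u>0$,
$$|\eta-c_0|\ge u\text{ on }B\quad\text{and}\quad w\le W(u). \tag{14}$$
Condition (4) is automatic when $\eta=1$ on $A$. Finally, $\Gamma\ge1/2$ because $c=1/2$.

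**Choice of level.** For $0<s\le3/4$, put $G_s(z)=f(z+s)+f(z-s)-2f(z)$. Convexity gives $0\le G_s(z)\le s\{f'(z+s)-f'(z-s)\}$, so
$$\int_1^3G_s(z)\,dz\le2s^2\{f'(4)-f'(1/4)\}.$$
Let $F=1+2\{f'(4)-f'(1/4)\}$. Each of $[1,3/2]$ and $[2,3]$ then contains a point $z$ with $G_s(z)/2\le Fs^2$. Call such a point *good*.

**Hidden perturbations.** Suppose $r_0$ equals a good $z$ on an interval $I$, and $Fs^2|I|\le\varepsilon$. Let $J=\lceil16e^{n_{\rm P}\varepsilon}\rceil$. Let $\zeta_1,\dots,\zeta_J$ be the first $J$ Rademacher functions, rescaled to $I$ and set to zero elsewhere. They take values $\pm1$ on $I$, have mean zero, and are orthogonal. Put $r_j=r_0+s\zeta_j$. Then
$$\mathrm{BR}_f(r_j\|r_0)=|I|\,G_s(z)/2\le\varepsilon.$$

Problem $j$ has $r^*=r_j$, and the supplied model is $r_0$. Let $Q_j$ be the law of its data, and $\Lambda_j=dQ_j/dQ_0$. Only the positive sample depends on $j$, so for $i,j\ge1$,
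$$\mathbb E_{Q_0}[\Lambda_i\Lambda_j]=\big(1+1\{i=j\}\,s^2|I|/z\big)^{n_{\rm P}},\qquad \mathbb E_{Q_0}\Lambda_j^2\le J/16. \tag{15}$$

**(a) The term $\Psi(\varepsilon)$.** Let $t_*=\inf\{t:t^2W(t)\ge\varepsilon\}\in(0,1/8]$ and $t=2t_*$. Evaluating the infimum defining $\Psi$ at $t_*/2$ gives $\Psi(\varepsilon)\le8\varepsilon/t$. Take
$$s=3t,\qquad I=B,\qquad y=M/2\text{ good},\qquad w=\varepsilon/(Fs^2)\le W(t)/9.$$
For $j\ge1$, problem $j$ has $\pi=\pi'=1/M$, $\eta=1$ on $A$, and $\eta=1/2+(s/M)\zeta_j$ on $B$. It is admissible by (14) with $u=t$.

Let $\mathcal A_j$ be the event that $h=\zeta_j$ on more than three quarters of $B$. On this event $w^{-1}\int_Bh\zeta_j>1/2$. By Bessel's inequality, at most four of these events occur together. Applying the Cauchy–Schwarz inequality twice and using (15),
$$\frac1J\sum_{j=1}^JQ_j(\mathcal A_j)\le\Big(\frac J{16}\cdot\frac1J\sum_{j=1}^JQ_0(\mathcal A_j)\Big)^{1/2}\le\frac12.$$
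So for some $j$, with probability at least $1/2$,
$$\mathcal E(h)\ge tw/4=\varepsilon/(36Ft)\ge k\Psi(\varepsilon).$$
The priors are the same for all $j$, so revealing them does not help.

**Reduction for the second term.** In each remaining case, $s$ is a fixed multiple of $\rho$ and $w=W(s/16)/8$. We may assume $w>0$. We construct two hypotheses, with $\eta-c_0\ge s/16$ on $B$ under one and $\eta-c_0\le-s/16$ on $B$ under the other. Then (14) holds.

Every classifier is wrong on at least half of $B$ under one of the two hypotheses, which by (2) costs at least
$$sW(s/16)/512. \tag{16}$$
The two probabilities of this error sum to at least the affinity $\int\min(dQ,dQ')$ of the two data laws. It therefore suffices to show that the affinity exceeds $2\delta$. For $\delta\le1/10$, both $e^{-\ell/4}$ and $\frac12e^{-\ell/8}$ exceed $2\delta$.

**(b) The case $\rho^2T(\rho)\le\varepsilon$.** Take
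$$s=\frac{\rho}{8\sqrt F},\qquad q=\min\Big(\frac{\varepsilon}{\rho^2},\frac18\Big)\ge T(\rho),\qquad M\text{ good},\qquad y=\frac M2+\frac s4,$$
and $I\subset A$ with $|I|=2q$. Then $Fs^2|I|\le\varepsilon$.

Problem $0$ has $M^*=M$, so on $B$ we have $\eta-1/2=s/(4M)\ge s/16$. Problem $j\ge1$ has $M^*=M+s$, so on $B$ we have $\eta-1/2=-s/(4(M+s))\le-s/16$. In problem $j\ge1$, moreover,
$$P(\eta=1)=q\ge T(\rho),\qquad \eta\ge\frac{M-s}{M+s}\ge1-s\ge1-\rho\ \text{ on }A.$$
These two facts give (4) for $t\le\rho$ and for $t\ge\rho$, respectively.

Compare $Q_0$ with the mixture $J^{-1}\sum_{j\ge1}Q_j$. By (15), the chi-squared divergence is at most $1/16$, so the affinity is at least $7/8$. An error probability greater than $\delta$ under the mixture implies the same under one of its components.

**(c) The case $T(\rho)\le\ell/(32N)$.** Take $M=2$, $s=\rho/8$, $y=1+s/4$, $q=\min(\ell/(32N),1/8)$, and $I\subset A$ with $|I|=2q$. Supply the model $r_1=r_0+s\zeta_1$.

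The first hypothesis has uniform $P$ and $r^*=r_1$. The second has the same $r^*$, but the $P$-mass of $I$ is moved uniformly to $A\setminus I$. This is possible because $|A|\ge3/8$, and it preserves the mean of $r^*$.

The model is exact under both hypotheses. Their essential suprema are $2+s$ and $2$, so the margins and (4) are verified as in (b). Outside $I$, the densities of the second hypothesis dominate those of the first. Under the first, each observation falls in $I$ with probability at most $4q\le1/2$. The affinity is therefore at least
$$(1-4q)^N\ge e^{-8qN}\ge e^{-\ell/4}.$$

**(d) The case $\rho^2\le\ell/m$.** Take $M=2$, $y=1$, $r=r^*=r_0$, $s=\rho$, and $\pi'=1/2\pm u$ with $u=s/16$. Then $\eta=1/2$ on $B$ and $c_0=1/2\mp u$.

Only the test sample distinguishes the hypotheses. By data processing, its Kullback–Leibler divergence is at most that of $m$ labels:
$$\mathrm{KL}\le\frac{4mu^2}{1/4-u^2}\le17mu^2\le\ell/8.$$
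The affinity is at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6), which completes the proof. ∎

### A.6 Proofs of Theorem 4 and Corollary 2

Put $q=T(\rho)$, $L=4/(b\sqrt\mu)$ and $Y=\pi|\bar r-r^*|$. We show that $|\tilde\pi-\pi|\le2(L+1)\rho$ with probability at least $1-2e^{-\ell}$. We may assume $(L+1)\rho\le1/2$.

By (9) and Markov's inequality, $P(Y>L\rho)\le b^2q/8$. The densities of $P_+,P,P'$ with respect to $P$ are at most $1/b$ everywhere and at least $b$ on $\{\eta\ge1/2\}$. Moreover,
$$\{\pi r\ge1-(L+1)\rho\}\supset\{\eta\ge1-\rho,\ Y\le L\rho\},\qquad\{\pi r>1+L\rho\}\subset\{Y>L\rho\}.$$
Each pooled point thus lies in $\{\pi r\ge1-(L+1)\rho\}$ with probability at least $bq/2$, and in $\{\pi r>1+L\rho\}$ with probability at most $bq/8$.

By Chernoff's bounds, the first count is at least $bqN/4$ and the second is below $bqN/4$, except with probability
$$e^{-bqN/16}+e^{-bqN/24}\le2e^{-\ell}.$$
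In that case $|\pi\widehat M-1|\le(L+1)\rho$, which gives the claim.

Proposition 2 is uniform in $a$, so it applies although $\tilde\pi$ depends on the test sample. The theorem follows as in Section A.4.

For the corollary, apply Theorem 3 with $\rho=\rho_{1/32}/2$ and Theorem 4 with $\rho=2\rho_{24/b}$. If $\rho_{24/b}=1$, the upper bound is trivial. Substituting (7) gives the rate. When $\beta=0$, the condition involving $N$ can fail only if $N$, and hence $m$, is bounded, so the last term absorbs that case. ∎

### A.7 Proof of Proposition 3

Use the functions $r_1$ and $r_0$ of Section A.5(b) as the true ratios of the two problems, now with
$$M=2,\qquad w=1/8,\qquad |I|=2q,\qquad s=\tfrac18\sqrt{\ell/(n_{\rm P}q)}.$$
Supply $r=r_1$ in both. The divergences are $0$ and $s^2q\le\ell/n_{\rm P}$, and the anchor masses are as claimed. By Jensen's inequality and the identity in (15),
$$\mathrm{KL}(Q_1\|Q_0)\le\log\mathbb E_{Q_0}\Lambda_1^2\le n_{\rm P}s^2|I|\le\ell/8.$$
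The affinity thus exceeds $2\delta$, and (16) with $W\equiv1$ gives the result. ∎

### A.8 Proof of Theorem 5

*Upper bound.* Condition on the event of Theorem 1, which does not involve $\pi'$. For each $\pi'\in[b,1-b]$ and $\ell'\ge1$, Proposition 2 gives
$$\Pr\big(\Delta>K(\rho+\sqrt{\ell'/m})\big)\le e^{-\ell'}.$$
Thus $\Delta$ is stochastically dominated by $\bar\Delta=K(\rho+\sqrt{(1+U)/m})$, where $U$ is standard exponential. The law of $\bar\Delta$ does not depend on $\pi'$. Since the right-hand side of (11) is nondecreasing in $\Delta$, we may replace $\Delta$ by $\bar\Delta$ in its expectation.

The map $\pi'\mapsto c_0$ is monotone, and $|\partial c_0/\partial\pi'|\ge c(1-c)\pi(1-\pi)\ge b^4$. A change of variables and Tonelli's theorem give
$$\overline{\mathcal E}\le b^{-5}\,\mathbb E\int_{\mathbb R}|\eta-z|\,1\{|\eta-z|\le Z+\bar\Delta\}\,dz=b^{-5}\,\mathbb E(Z+\bar\Delta)^2\le K(\rho^2+1/m).$$

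*Lower bound.* Take the problems of Section A.5(b), where now $w=1/8$. In each, set $\pi'=1-\lambda(1-\pi)$, so that $P'=\lambda P+(1-\lambda)P_+$. For $\lambda\in[1-ks,1]$ with $k$ small, we have $|c_0-1/2|\le s/32$. The two hypotheses therefore still have opposite margins of at least $s/32$ on $B$.

For fixed $\lambda$, the test sample can be simulated from $m$ additional positive points. Defining $J$ with $n_{\rm P}+m$ in place of $n_{\rm P}$ thus keeps the affinity at least $7/8$. The expected excess risk in problem $0$, plus its average over problems $j\ge1$, is then at least $ks$. Integrating over $\lambda$, with $|d\pi'/d\lambda|\ge1/2$, gives $\mathbb E\overline{\mathcal E}\ge k\rho^2$ for some problem.

Similarly, use Section A.5(d) for each $u\in(0,1/(16\sqrt m)]$. The Kullback–Leibler divergence is at most $1/8$, so the expected excess risks at $\pi'=1/2\pm u$ sum to at least $ku$. Integrating over $u$ gives $k/m$. ∎

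### A.9 Proof of Corollary 3

We use the Rademacher complexity without absolute values. Symmetrization, contraction and McDiarmid's inequality bound the uniform deviation of the training objective over $\mathcal H$ by $Kn^{-1/2}$, with probability at least $1-\delta/2$. Since $r^*\in\mathcal H$, this gives $\mathrm{BR}_f(r^*\|r)\le Kn^{-1/2}$ for $f(t)=t^2/2$. Corollary 1 with $\delta/2$ proves the upper bound, which is trivial if $Kn^{-1/2}>1$. Here Algorithm 1 is run with confidence parameter $\delta/2$.

For the lower bound, use cases (a), (b) and (d) of Section A.5 with $n_{\rm P}=n_{\rm U}=2n$ and $\varepsilon=n^{-1/2}$. Take $\rho=\varepsilon^{1/(2+\beta)}$ in (b) and $\rho=m^{-1/2}$ in (d). Let $\mathcal H=\{r_0,\dots,r_J\}$ in (a) and (b), and $\mathcal H=\{r_0\}$ in (d). Within each case, the class is the same for all hypotheses, so the lower bounds apply to algorithms that know it.

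It remains to check the complexity. The functions take values in $[0,4]$, and $|r_j-r_0|\le s1_I$. Both $P(I)$ and $P_+(I)$ are at most $3|I|$. The expected maximum of $J+1$ Rademacher sums whose coefficient vectors have Euclidean norm at most $R$ is at most $R\sqrt{2\log(J+1)}$. With Jensen's inequality, this bounds the complexity at sample size $\nu$ by
$$\sqrt{\frac{6s^2|I|\log(J+1)}\nu}\le\sqrt{\frac{6\varepsilon(3+2n\varepsilon)}\nu}\le\frac4{\sqrt\nu}.\qquad∎$$
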